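# How Far Upstream Can Probabilities of Causation Reach? Noise Thresholds for Binary Quasi-Markovian Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much noise lower bounds on probabilities of causation can tolerate when a cause is arbitrarily far from its effect. Consider binary quasi-Markovian models with at most $k\ge2$ endogenous parents per variable, at most $c$ variables per confounder, and observed conditional probabilities within $\theta/2$ of $1/2$. The threshold on $\theta$ for these bounds to be able to stay away from zero is exactly $1/k$ without confounding, and is of order $2^{-(c-1)k/2}/k$ for each fixed $c$. For the interventional proxies used in Root Cause Analysis, it is of order $k^{-1/2}$ for each fixed $c$.

## 1 Introduction

An incident in a large system may originate many steps away from where it is noticed. Structural Causal Models (SCMs) assess such a conjecture through the probabilities of necessity (PN), of sufficiency (PS), and of necessity and sufficiency (PNS) [11]. Data usually confine these quantities to intervals, whose lower endpoints measure how much causation has been established.

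Laurentino et al. [9] build a method for Root Cause Analysis (RCA) on these intervals. They reduce the degree of the multilinear programs that compute them, extending work on interventional queries [14], and they search upstream from the incident until the scores change abruptly. They also consider cheaper interventional scores, the weak probabilities w-PN and w-PS. Later work has continued to simplify the computation of tight bounds [1,18].

How far upstream could any improvement of this method establish a cause? Along an unconfounded binary chain, Dawid, Humphreys and Musio [4] showed that the lower bound is determined by the average effect, which decays geometrically under noise. In a network, parallel paths can offset the noise. Evans and Schulman [5] limit how well they can do so for interventional effects, but that limit does not apply to counterfactuals.

We answer the question for binary quasi-Markovian models. Let $k\ge2$ bound the number of endogenous parents and $c$ the size of confounded components. Let $\theta$ bound the absolute mean of each $\pm1$-valued variable given its predecessors. The following are the thresholds on $\theta$ above which some models retain a nonvanishing score at arbitrary distance, and below which none do.

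| | Lower bounds on PN, PS, PNS | Weak probabilities |
|---|---|---|
| $c=1$ | exactly $1/k$ | $\Theta(k^{-1/2})$, known [5,17] |
| fixed $c\ge2$ | $\Theta(2^{-(c-1)k/2}/k)$ | $\Theta(k^{-1/2})$ |

To our knowledge the other three entries are new. They show that latent confounders can lower the counterfactual threshold exponentially, while the interventional threshold keeps its order. In one example, every observed conditional probability is within $0.0005$ of $1/2$ and no intervention on other variables changes the distribution of the target. Yet PN is point identified and exceeds $0.4999$ at every distance.

Section 2 fixes notation. Section 3 proves the thresholds for probabilities of causation. Section 4 treats the weak probabilities, and shows that, without confounding and above the threshold, the smallest models that establish a cause at distance $d$ have $\Theta(d\log d)$ variables. Section 5 lists open questions.

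## 2 Structural Causal Models with Noisy Input Distributions

Endogenous variables take values $\pm1$, with $-1$ replacing the usual $0$. Graphs are acyclic and *quasi-Markovian*: each endogenous variable has one exogenous parent, and the exogenous variables are independent. The children of an exogenous variable form a *c-component*. A *fair root* is a variable of mean zero that has no endogenous parents and is alone in its c-component.

We identify the exogenous variable of a c-component $\mathbf C$ with the random response functions $(f_V)_{V\in\mathbf C}$, where $f_V$ maps the endogenous parents of $V$ to $\pm1$. Their joint law is unrestricted. For values $v$ of $\mathbf C$ and values $z$ of its endogenous parents outside $\mathbf C$, the *c-factor* is

$$Q_{\mathbf C}(v\mid z)=\mathbb E\prod_{V\in\mathbf C}\frac{1+v_V f_V(\mathrm{pa}_V)}2 .\tag{1}$$

Fix a topological order, and let $\mathbf W_V$ contain the predecessors of $V$ that are members or endogenous parents of its c-component. Tian [16] showed that the endogenous distribution is the product of the c-factors, and that each c-factor is a product of conditional distributions of $V$ given $\mathbf W_V$. When the distribution is positive, these are also the conditional distributions of $V$ given all its predecessors. So an SCM is *compatible* with a positive input distribution $\hat{\Pr}$, meaning that it induces $\hat{\Pr}$, exactly when it has the c-factors read from $\hat{\Pr}$.

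**Definition 1.** Let $k\ge2$, $c\ge1$ and $0<\theta<1$. A *$(k,c,\theta)$-instance* consists of a graph, an input distribution with at least one compatible SCM, a target $Y$ and an endogenous ancestor $X\ne Y$, such that:

1. every variable has at most $k$ endogenous parents;
2. every c-component has at most $c$ members;
3. in some topological order, the mean of every endogenous variable, given any values of its endogenous predecessors, lies in $[-\theta,\theta]$.

Its *distance* is the length of a shortest directed path from $X$ to $Y$.

The third condition is a positivity assumption on observed quantities: the conditional probabilities lie in $[\delta,1-\delta]$, where $\delta=(1-\theta)/2$.

Write $V^+$ and $V^-$ for the values of $V$ under $\mathrm{do}(X=1)$ and $\mathrm{do}(X=-1)$. Then

$$\mathrm{PN}=\Pr(Y^-=-1\mid X=Y=1),\qquad \mathrm{PS}=\Pr(Y^+=1\mid X=Y=-1),$$

and $\mathrm{PNS}=\Pr(Y^+=1,Y^-=-1)$. An underline denotes the minimum over compatible SCMs. No valid lower bound based on the graph and the input distribution can exceed this minimum.

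We work with $D=\Pr(Y^+\ne Y^-)$. The conditioning events above have probability at least $\delta^2$, so

$$\max(\mathrm{PN},\mathrm{PS},\mathrm{PNS})\le D/\delta^2.\tag{2}$$

If $X$ is a fair root and $Y^+,Y^-$ have mean zero, then

$$\mathrm{PN}=\mathrm{PS}=2\,\mathrm{PNS}=D.\tag{3}$$

Let $\theta^*(k,c)$ be the infimum of those $\theta$ for which, for some $\varepsilon>0$, there are $(k,c,\theta)$-instances of arbitrarily large distance with $\underline{\mathrm{PN}}\ge\varepsilon$. All our bounds on $\theta^*$ pass through (2) and (3), so they also hold for PS and PNS.

## 3 Bounding the Probabilities of Causation of Remote Causes

### 3.1 Models without Confounders

The propagation of a disagreement between two copies of a system is known in physics as damage spreading. Hinrichsen, Weitz and Domany [6] proposed asking whether damage spreads under *every* admissible coupling of the copies, and studied this for a two-parent cellular automaton, partly by simulation. A lower bound on $D$ poses the same question. The difficulty is that a compatible SCM may create extra disagreements that cancel further downstream.

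Say that $V$ *follows* a $\pm1$-valued function $g$ if $V$ is alone in its c-component and has mean $\theta g(p)$ given parent values $p$. In any compatible SCM, $A=f_V(p)g(p)$ and $B=f_V(p')g(p')$ are signs of mean $\theta$. Since $A+B-1\le AB\le1$,

$$\bigl|\mathbb E[f_V(p)f_V(p')]-\theta g(p)g(p')\bigr|\le1-\theta.\tag{4}$$

The function $f_V$ is independent of the parents' values in the two worlds. Hence

$$|\mathbb E[V^+V^-]|\le1-\theta+\theta\,\bigl|\mathbb E[g(\mathrm{pa}^+)g(\mathrm{pa}^-)]\bigr|.\tag{5}$$

The absolute values in (5) will control cancellation. Define

$$s_0=1,\qquad s_{t+1}=\theta\bigl(1-(1-s_t)^k\bigr).$$

**Example 1.** A *parity tree* of height $d\ge2$ is a complete $k$-ary tree with $d$ levels, directed toward its output $Y$. Each inner node follows the product of its parents. Each leaf has two parents: an input, here the fair root $X$, and a fair root $R$ of its own. A leaf follows the function that equals $R$ when the input is $1$ and equals $1$ otherwise. In one leaf we exchange the roles of the two input values.

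In each world some leaf has mean zero, and sibling subtrees are independent, so $Y^+$ and $Y^-$ have mean zero. At every leaf, $\mathbb E[g(\mathrm{pa}^+)g(\mathrm{pa}^-)]=\mathbb E R=0$. Induction with (5) gives $|\mathbb E[V^+V^-]|\le1-s_t$ at height $t$. Thus $D\ge s_d/2$ in every compatible SCM. Equality holds if each node outputs $g$ with probability $\theta$ and a fair coin otherwise. By (3), $\underline{\mathrm{PN}}=s_d/2$. $\Box$

Can another graph force a larger $D$? By a factor of two at most:

**Theorem 1.** *Every $(k,1,\theta)$-instance of distance at least $d$ has a compatible SCM with $D\le s_d$. For $d\ge2$, the supremum of $\underline{\mathrm{PN}}$ over these instances lies between $s_d/2$ and $s_d/\delta^2$. It stays bounded away from zero as $d\to\infty$ if and only if $k\theta>1$.*

*Proof.* We use a standard percolation coupling (compare [12, Theorem 8]). Independently, let each variable be *closed* with probability $1-\theta$, in which case its response function is a fair random constant. Otherwise it is *open*, and its response to $p$ has mean $\hat{\mathbb E}[V\mid p]/\theta$. This SCM is compatible.

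If $Y^+\ne Y^-$, then a directed path of $d$ open nodes ends at $Y$. We claim that a path of $t$ open nodes ends at any given node with probability at most $s_t$. This is clear for $t=1$. For $t+1$, the node must be open and, independently, some parent must end a path of $t$ open nodes. The events at the parents are increasing. By Harris's inequality, they all fail with probability at least $(1-s_t)^k$. The claim follows.

Expression (2) and Example 1 give the two bounds. Finally, $s\mapsto\theta(1-(1-s)^k)$ is increasing and strictly concave on $[0,1]$, fixes $0$, and has slope $k\theta$ there. So $s_d$ has a positive limit exactly when $k\theta>1$. $\Box$

### 3.2 Models with Confounders

The proof above spends a probability of only $\theta$ on nonconstant response functions. A confounder can make this impossible. As in a Bell inequality [3], a small observed correlation may already be the largest that any response functions can produce.

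Put $N=2^k$, and let $\Omega$ be the set of configurations of $k$ parents. Given $H:\Omega^c\to\{\pm1\}$, a *gadget* is a c-component $\{V_1,\dots,V_c\}$ whose members have disjoint lists of $k$ outside parents, with values $p_1,\dots,p_c$, and whose c-factor is

$$Q(v\mid p)=2^{-c}\bigl(1+\theta H(p_1,\dots,p_c)\,v_1\cdots v_c\bigr).\tag{6}$$

In any topological order, the last member has conditional mean $\pm\theta$ and the others have conditional mean $0$. By (1), response functions produce (6) exactly when

$$\mathbb E[f_1(p_1)\cdots f_c(p_c)]=\theta H(p_1,\dots,p_c)\quad\text{for all }p,\tag{7}$$

and all products over nonempty proper subsets of the members have mean zero.

**Example 2.** Let $k\ge4$ be even, $c=2$ and $\theta=2^{-k/2}$. Identify $\Omega$ with $\mathbb F_2^k$, and take $H(p,q)=(-1)^{p\cdot q}$. Write $\widehat f(q)=\mathbb E_p[f(p)(-1)^{p\cdot q}]$. A Boolean function is *bent* if $|\widehat f(q)|=2^{-k/2}$ for all $q$ [13].

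The gadget can be realized. The function $b(p)=(-1)^{p_1p_2+\dots+p_{k-1}p_k}$ satisfies $\widehat b=\theta b$. Draw $u,w\in\Omega$ and a sign $\sigma$ uniformly and independently, and set

$$f_1(p)=\sigma\, b(p+u)(-1)^{w\cdot p},\qquad f_2(q)=\sigma\, b(q+w)(-1)^{u\cdot(q+w)}.$$

Both have mean zero. Moreover, $f_1(p)f_2(q)H(p,q)=b(p+u)b(q+w)(-1)^{(p+u)\cdot(q+w)}$ has mean $\theta$.

Every realization makes $f_1$ bent. Indeed, (7), Cauchy–Schwarz and Parseval's identity give

$$\theta=\mathbb E\,\mathbb E_q[f_2(q)\widehat f_1(q)]\le\mathbb E\,\mathbb E_q|\widehat f_1(q)|\le2^{-k/2}=\theta,$$

and equality forces $|\widehat f_1|$ to be constant almost surely.

Now take a complete $k$-ary tree with $d$ levels, directed toward $Y$. Each leaf has as parents the fair root $X$ and $k-1$ fresh fair roots. Make each tree node the first member of its own gadget. The second member is a childless monitor whose parents are $k$ fresh fair roots.

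In any compatible SCM, a tree node has mean zero under every intervention on other variables. At a leaf, with $X$ as first coordinate, $\mathbb E[V^+V^-]=\mathbb E\sum_q\widehat f_1(q)^2(-1)^{q_1}=0$. Suppose all nodes at height $t$ have $\mathbb E[V^+V^-]=r_t$. Since sibling subtrees are independent, Fourier expansion gives at the next height

$$r_{t+1}=\mathbb E\sum_q\widehat f_1(q)^2\,r_t^{|q|}=\Bigl(\frac{1+r_t}2\Bigr)^k,$$

where $|q|$ is the Hamming weight. As $(1+2^{1-k})^k<2$, induction gives $0\le r_t\le2^{1-k}$. So PN is point identified at every distance $d$, with

$$\mathrm{PN}=(1-r_d)/2\ \ge\ 1/2-2^{-k}.$$

For $k=20$ this is the example announced in Section 1. With the same $k$ and $\theta$ and no confounders, Theorem 1 and $s_d\le\theta(k\theta)^{d-1}$ give $\underline{\mathrm{PN}}<0.004\cdot0.02^{d-1}$. $\Box$

How much further can this go? We first find which correlations can always be realized. The argument is the classical one for multilinear forms on sign vectors [2].

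**Lemma 1.** *Let $h$ be a function of $j$ arguments, each with at most $N$ values, and let $|h|\le1$. There are random $\pm1$-valued functions $f_1,\dots,f_j$ with*

$$\mathbb E[f_1(p_1)\cdots f_j(p_j)]=(2N)^{-(j-1)/2}h(p_1,\dots,p_j),$$

*such that all products over nonempty proper subsets have mean zero.*

*Proof.* For independent fair signs $\sigma_i$, Khintchine's inequality states that $\mathbb E|\sum_i a_i\sigma_i|\ge\|a\|_2/\sqrt2$ [15]. With at most $N$ terms, this is at least $\|a\|_1/\sqrt{2N}$.

Let $\Phi$ be any real array on the domain of $h$. By this inequality, summing out its last argument against a suitable sign function retains a fraction $(2N)^{-1/2}$ of its $\ell_1$ norm. Do this $j-1$ times, and let $f_1$ be the sign of the remaining vector. Then

$$\sum_p\Phi(p)\prod_if_i(p_i)\ \ge\ (2N)^{-(j-1)/2}\|\Phi\|_1\ \ge\ \sum_p\Phi(p)\,(2N)^{-(j-1)/2}h(p).$$

So no hyperplane separates $(2N)^{-(j-1)/2}h$ from the convex hull of the products of sign functions. This gives the required mean. To make the other means vanish, multiply $f_1,\dots,f_j$ by an independent uniform vector of signs whose product is $1$. $\Box$

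The next theorem allows edges within c-components, and allows $X$ and $Y$ to be confounded.

**Theorem 2.** *Suppose $\lambda:=ck\,(2^c-1)\,2^{(k+1)(c-1)/2}\,\theta<1$. Every $(k,c,\theta)$-instance of distance at least $d$ has a compatible SCM with $D\le(\lambda e^{1-\lambda})^{d/c}$. In particular, $\underline{\mathrm{PN}}$, $\underline{\mathrm{PS}}$ and $\underline{\mathrm{PNS}}$ decay exponentially with the distance.*

*Proof.* Put $\kappa=(2N)^{(c-1)/2}$ and $\tau=(2^c-1)\kappa\theta$, so that $\lambda=ck\tau$. Write $v_T=\prod_{V\in T}v_V$, and expand a c-factor as

$$Q_{\mathbf C}(v\mid z)=2^{-|\mathbf C|}\Bigl(1+\sum_{\emptyset\ne T\subseteq\mathbf C}h_T(z)\,v_T\Bigr).$$

Here $h_T(z)$ is the mean of $v_T$ under $Q_{\mathbf C}(\cdot\mid z)$. Conditioning on the members that precede the last element of $T$ shows that $|h_T|\le\theta$.

Let $S$ consist of $T$ and its ancestors in the subgraph induced by $\mathbf C$. Since some SCM produces $Q_{\mathbf C}$, the function $h_T$ depends only on outside parents of $S$. Each element of $S\setminus T$ is a parent of an element of $S$. Hence $h_T(z)v_{S\setminus T}/\theta$ is a function of the parent configurations $(\mathrm{pa}_V)_{V\in S}$, bounded by $1$. Extend it by zero to tuples that disagree on a shared parent.

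Apply Lemma 1 to this function, scaled down if $|S|<c$, to obtain

$$\mathbb E\prod_{V\in S}f_V(\mathrm{pa}_V)=\frac{h_T(z)\,v_{S\setminus T}}{\kappa\theta}.$$

Give the members of $\mathbf C\setminus S$ independent fair constants. By (1), these response functions have c-factor $2^{-|\mathbf C|}\bigl(1+h_T(z)v_T/(\kappa\theta)\bigr)$.

Now let the exogenous variable of $\mathbf C$ select each nonempty $T$ with probability $\kappa\theta$ and use the corresponding response functions. Call the component *open* in that case, which has probability at most $\tau<1$. Otherwise, give all members independent fair constants. The mixture has c-factor $Q_{\mathbf C}$. Doing this independently for all components yields a compatible SCM.

Explore components starting from that of $Y$. Whenever one is open, queue the new components that contain parents of its members; there are at most $ck$. If $Y^+\ne Y^-$, some directed path from $X$ to $Y$ has all its nodes after $X$ in open components. The exploration then finds at least $n=\lceil d/c\rceil$ open components, and it finds the first $n$ within $nck$ examinations. By the Chernoff bound,

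$$D\le\Pr\bigl(\mathrm{Bin}(nck,\tau)\ge n\bigr)\le(\lambda e^{1-\lambda})^n.\qquad\Box$$

### 3.3 A Matching Construction

For $c=2$, a factor of order $k$ separates Example 2 from Theorem 2. To close this gap we must give up bent functions: with a smaller $\theta$, a compatible SCM may use constant functions most of the time, and may choose which member of a gadget responds to its parents. We therefore pass two members of each gadget downstream together.

**Theorem 3.** *For each $c\ge2$ there is a constant $K$ such that the following holds for all sufficiently large even $k$. With $\theta=64K\,2^{-(c-1)k/2}/k$, there are $(k,c,\theta)$-instances of arbitrarily large distance in which*

$$\underline{\mathrm{PN}}=\underline{\mathrm{PS}}=2\,\underline{\mathrm{PNS}}\ge128/k^2,$$

*while $Y$ has mean zero under every intervention on other variables, in every compatible SCM.*

*Proof.* Take $\Omega=\{\pm1\}^k$. Norms and inner products refer to the uniform probability measure unless called Euclidean.

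*Step 1: the array.* We claim that there are $K\ge1$, depending only on $c$, and $H:\Omega^c\to\{\pm1\}$ of mean zero, such that

$$|\langle H,u_1\otimes\dots\otimes u_c\rangle|\le KN^{-(c-1)/2}\prod_i\|u_i\|,\tag{8}$$

$$|\langle H,u\otimes w\rangle|\le KN^{-1/2}\|u\|\|w\|.\tag{9}$$

In (9), $u$ is a function of $p_1$ or of $p_2$, and $w$ is a function of the remaining arguments.

This is a standard estimate for random signs, of the kind found in [8]. Choose $H$ uniformly among sign arrays that are odd in $p_c$; it has mean zero. For an array $\Phi$ of Euclidean norm one, $\sum_pH(p)\Phi(p)$ is a sum of independent signs whose squared coefficients total at most $2$. It exceeds $t$ in absolute value with probability at most $2e^{-t^2/4}$.

The Euclidean unit sphere in dimension $n$ has a $1/(2j)$-net of size at most $(1+4j)^n$. The norm of a $j$-linear form is at most twice its maximum absolute value on such nets. A union bound shows that $H$, viewed as a form on spaces of dimensions $n_1,\dots,n_j$ with $j\le c$, has norm $O_c(\sqrt{n_1+\dots+n_j})$ with probability at least $3/4$. Apply this once with dimensions $(N,\dots,N)$ and twice with $(N,N^{c-1})$. Passing to the uniform measure multiplies these norms by $N^{-c/2}$, which gives (8) and (9).

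Take $k$ so large that $k\ge64K\,2^{(c-1)/2}$ and $K^2e^{-k/64}\le1/4$. By the first condition and Lemma 1, the gadget (6) can be realized.

*Step 2: the instance.* Let $X$ be a fair root. We define *units*, each with two outputs.

- A unit of height $1$ has two output variables. Each has as parents $X$ and two fresh fair roots $R,R'$, and follows the function that equals $R$ when $X=1$ and $R'$ otherwise.
- A unit of height $t+1$ is a gadget placed on top of $k$ units of height $t$ that share only $X$. The list $p_1$ holds both outputs of $k/2$ of these units, and $p_2$ holds both outputs of the others. The lists $p_3,\dots,p_c$ hold fresh fair roots. The outputs are $V_1,V_2$.

By induction, (6) and $\mathbb EH=0$ show that the outputs of each unit are uniform on $\{\pm1\}^2$ in each world. Let $Y$ be the first output of the top unit. It has mean zero under any intervention on other variables, because its response function is independent of its parents and has mean zero at each argument.

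Fix any compatible SCM. Call a unit with output pair $O$ *$a$-unpredictable* if one of its outputs $V$ satisfies

$$\mathbb E\,\mathrm{Var}(V^-\mid O^+)\ge a.$$

At height $1$, (5) gives $|\mathbb E[V^+V^-]|\le1-\theta$. The two outputs are independent and fair, so the unit is $\theta$-unpredictable.

*Step 3: most functions of the parents are hard to predict.* Consider a gadget whose $k$ input units are all $a$-unpredictable, and put $\gamma=1-(1-a)^{k/16}$.

For an input unit, define $(Mu)(o)=\mathbb E[u(O^-)\mid O^+=o]$. This is a contraction on a space of dimension four. Some coordinate function $u$ has $\|Mu\|^2\le1-a$, so $M^*M$ has an eigenvalue at most $1-a$.

For $i=1,2$, let $M_i$ be the analogous operator for the list $p_i$. The input units are independent, so $M_i$ is a tensor product of $k/2$ such operators. Choose a product eigenvector of $M_i^*M_i$ uniformly. Its factors independently have eigenvalue at most $1-a$, each with probability at least $1/4$. By Hoeffding's inequality, fewer than $k/16$ of them do so with probability at most $e^{-k/64}$. Hence there is an orthogonal projection $\Pi_i$, with kernel of dimension at most $Ne^{-k/64}$, such that

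$$\|f\|^2-\|M_if\|^2\ge\gamma\,\|\Pi_if\|^2\quad\text{for all }f:\Omega\to\mathbb R.\tag{10}$$

The projections depend on the SCM, but not on the value of the gadget's exogenous variable $U$.

The output pair $O^+$ of the gadget is a function of $(U,p_1^+,p_2^+)$. Also, $U$, $(p_1^+,p_1^-)$ and $(p_2^+,p_2^-)$ are independent. Therefore, for $i=1,2$,

$$\mathbb E\,\mathrm{Var}(V_i^-\mid O^+)\ge\mathbb E\,\mathrm{Var}(V_i^-\mid U,p_1^+,p_2^+)=1-\mathbb E\|M_if_i\|^2\ge\gamma\,\mathbb E\|\Pi_if_i\|^2.\tag{11}$$

*Step 4: the data force the use of such functions.* Let $\tilde H$ result from applying $\Pi_1$ and $\Pi_2$ to the first two arguments of $H$. By (9), projecting one of these arguments of $H$ onto a single direction leaves squared norm at most $K^2/N$. Summing over orthonormal bases of the two kernels,

$$\langle H,\tilde H\rangle=\|\tilde H\|^2\ge1-2K^2e^{-k/64}\ge1/2.$$

Now use (7), move the projections onto the response functions, and apply (8):

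$$\frac\theta2\le\mathbb E\langle f_1\otimes\dots\otimes f_c,\tilde H\rangle=\mathbb E\langle\Pi_1f_1\otimes\Pi_2f_2\otimes f_3\otimes\dots\otimes f_c,H\rangle\le KN^{-(c-1)/2}\,\mathbb E\bigl[\|\Pi_1f_1\|\|\Pi_2f_2\|\bigr].$$

By the choice of $\theta$,

$$\mathbb E\bigl[\|\Pi_1f_1\|\|\Pi_2f_2\|\bigr]\ge32/k.\tag{12}$$

*Step 5: induction.* By (12), $\mathbb E\|\Pi_if_i\|^2\ge32/k$ for some $i\in\{1,2\}$. By (11), the new unit is $(32\gamma/k)$-unpredictable. If $a\le16/k$, then

$$\frac{32\gamma}k\ge\frac{32}k\bigl(1-e^{-ak/16}\bigr)\ge2(1-e^{-1})\,a\ge\frac54a.$$

So all units above a height that depends only on $k$ and $\theta$ are $(16/k)$-unpredictable.

Take the top unit high enough that its input units have this property. We may then use $\gamma\ge1/2$. Since $\|\Pi_2f_2\|\le1$, (12) gives $\mathbb E\|\Pi_1f_1\|^2\ge(32/k)^2$. By (11),

$$4D=\mathbb E(Y^--Y^+)^2\ge\mathbb E\,\mathrm{Var}(Y^-\mid O^+)\ge512/k^2.$$

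The SCM was arbitrary, and (3) completes the proof. $\Box$

**Corollary 1.** *For all $k\ge2$, $\theta^*(k,1)=1/k$. For each fixed $c\ge2$, $\theta^*(k,c)=\Theta(2^{-(c-1)k/2}/k)$, with constants that depend only on $c$.*

*Proof.* Combine Theorems 1, 2 and 3. For odd $k$, apply Theorem 3 with $k-1$. The finitely many small values of $k$ are absorbed in the constant. $\Box$

## 4 Remote Causes in Root Cause Analysis

Two ways of making RCA cheaper appear in [9]: using weak probabilities, and lowering the degree of the multilinear programs. We now bound what each can achieve for remote causes.

### 4.1 The Reach of Weak Probabilities

The weak probabilities are $\text{w-PN}=\Pr(Y^-=-1)$ and $\text{w-PS}=\Pr(Y^+=1)$. A variable with no path to $Y$ receives the scores $\hat{\Pr}(Y=-1)$ and $\hat{\Pr}(Y=1)$. So these scores distinguish $X$ from an irrelevant variable by at most

$$\Delta=\max_x\bigl|\Pr(Y=1\mid\mathrm{do}(X=x))-\hat{\Pr}(Y=1)\bigr|.$$

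We use the Evans–Schulman bound in the form given by Polyanskiy and Wu [12, Theorem 5]. Consider a Bayesian network with a fair binary source $J$. Keep each other node independently, with probability at least the Kullback–Leibler contraction coefficient of its conditional distribution. Then $I(J;Y)$ is at most $\ln2$ times the probability that a directed path of kept nodes leads from $J$ to $Y$. The coefficient is at most $\theta^2$ for a binary node with conditional means in $[-\theta,\theta]$, since its distribution factors through a binary symmetric channel.

With confounders, $\Delta$ need not be identified, and the dependence of $V$ on $\mathbf W_V$ can create shortcuts from $X$ to $Y$. We avoid both problems by intervening on an intermediate cut.

**Theorem 4.** *Let $m=c(k+1)$, and suppose $m\theta^2<1$. In every SCM compatible with a $(k,c,\theta)$-instance of distance at least $d\ge2$,*

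$$\Delta^2\le\frac{8c(1+cm)}{(1-m\theta^2)(d-1)}.$$

*Proof.* Let $\mathcal G'$ be the graph in which $V$ has parents $\mathbf W_V$. Its in-degree is at most $m$. Keep all nodes in the c-component $\mathbf C_X$ of $X$, and keep each other node with probability $\theta^2$. Let $\mathbf R$ contain $Y$ and each node with a path to $Y$ in $\mathcal G'$ whose subsequent nodes are all kept.

Call $Y$ and the $\mathcal G'$-parents of $\mathbf C_X$ *seeds*; there are at most $1+cm$. Every element of $\mathbf R$ has a path to a seed, possibly of length zero, whose subsequent nodes are kept and lie outside $\mathbf C_X$. Counting such paths gives $\mathbb E|\mathbf R|\le(1+cm)/(1-m\theta^2)$.

For $1\le j<d$, let $\mathbf B_j$ contain the endogenous nodes at directed distance $j$ to $Y$ in the original graph. Let $\bar{\mathbf B}_j$ be the union of the c-components that meet $\mathbf B_j$. A node lies in at most $c$ of these unions. So for some $j$,

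$$\Pr(\mathbf R\cap\bar{\mathbf B}_j\ne\emptyset)\le\eta:=\frac{c(1+cm)}{(1-m\theta^2)(d-1)}.$$

Fix a regime: either no intervention or $\mathrm{do}(X=x)$. Let a fair switch $J$ decide whether we also set all of $\mathbf B_j$ to $1$. By Tian's factorization, the result is a Bayesian network on $\mathcal G'$, with $J$ as an extra parent of the nodes in $\bar{\mathbf B}_j$. Outside $\bar{\mathbf B}_j\cup\mathbf C_X$, its conditional distributions are the observed ones.

Apply the cited bound, now keeping all of $\bar{\mathbf B}_j$ as well. On a kept path from $J$ to $Y$, the last node in $\bar{\mathbf B}_j$ belongs to $\mathbf R$. Hence $I(J;Y)\le\eta$. By Pinsker's inequality, the switch changes $\Pr(Y=1)$ by at most $\sqrt{2\eta}$.

Every directed path from $X$ to $Y$ meets $\mathbf B_j$. So, once $\mathbf B_j$ is set, $Y$ has the same distribution in both regimes. Therefore $\Delta\le2\sqrt{2\eta}$. $\Box$

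The order $k^{-1/2}$ is attained by von Neumann's majority trees [17]. For odd $k\ge3$, let the leaves follow a fair root $X$, and let the inner nodes follow the majority of their parents. Under $\mathrm{do}(X=1)$, the means at successive heights obey an increasing recursion whose slope at its fixed point zero is

$$\theta k\binom{k-1}{(k-1)/2}2^{1-k}\ge\theta\sqrt{k/2}.$$

If $\theta>\sqrt{2/k}$, these means stay away from zero, and so does $\Delta$. For even $k$, use $k-1$ parents. This completes the table in Section 1.

Thus, whenever $\theta^*(k,c)<\theta<(c(k+1))^{-1/2}$, the lower value of PN can establish arbitrarily remote causes, while the weak scores of every remote cause approach those of an irrelevant variable.

### 4.2 The Degree Needed to Reach a Remote Cause

The trees of Section 3 have size exponential in the distance. Without confounders this can be avoided for every $\theta$ above the threshold. We use expanding layers of logarithmic width, following the constructions for broadcasting by Makur, Mossel and Polyanskiy [10].

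**Theorem 5.** *Fix $k\ge2$ and $0<\theta<1$.*

*(a) For each fixed $\varepsilon>0$, a $(k,1,\theta)$-instance of distance at least $d$ with $\underline{\mathrm{PN}}\ge\varepsilon$ has $\Omega(d\log d)$ variables on directed paths from $X$ to $Y$.*

*(b) If $k\theta>1$, there is $\varepsilon>0$ for which such instances exist with $O(d\log d)$ variables in total.*

*Proof.* (a) For $0\le j<d$, let $n_j$ count the descendants of $X$ at directed distance $j$ to $Y$, and let $n=\sum_jn_j$. In the SCM from the proof of Theorem 1, $Y^+\ne Y^-$ requires an open node in each of these disjoint sets. By (2) and convexity,

$$\varepsilon\delta^2\le D\le\prod_j\bigl(1-(1-\theta)^{n_j}\bigr)\le\exp\bigl(-d(1-\theta)^{n/d}\bigr).$$

Hence $n\ge(1-o(1))\,d\ln d/\ln\frac1{1-\theta}$.

(b) A *block* is a parity tree of height $\ell$ whose $L=k^{\ell-1}$ leaves may have different inputs. Fix a compatible SCM and condition on the inputs in both worlds. A leaf whose input differs between the worlds has $1-|\mathbb E[V^+V^-]|\ge\theta$. By (5), this quantity at an inner node is at least $\theta$ times its value at any parent. So if any input differs, the output differs with probability at least $\beta=\theta^\ell/2$. As $k\theta>1$, we can fix $\ell$ with $L\beta\ge4$; then $L\ge8$.

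There is $\alpha>0$ such that, for all large $n$, some $L$-regular bipartite graph with $n$ vertices on each side gives every left set $S$ of size at most $\alpha n$ at least $L|S|/2$ neighbors [7, Section 4.6]. Arrange $d$ layers of $n$ blocks. All inputs of the first layer equal the fair root $X$. Consecutive layers are wired according to this bipartite graph.

For comparison, let each block be open independently with probability $\beta$. Call it *active* if it is open and either lies in the first layer or reads an active block. In the SCM, the blocks of a layer are independent given both worlds of the earlier layers. So we can couple the two processes, layer by layer, in such a way that every active block has different outputs in the two worlds.

Put $r=\lfloor\alpha n\rfloor$. If a layer has at least $r$ active blocks, then at least $Lr/2$ blocks of the next layer read one. The first layer also has $n\ge Lr/2$ candidates. The expected number of open candidates is at least $2r$, so fewer than $r$ are open with probability at most $e^{-r/4}$.

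Choose $n=O(\log d)$ with $de^{-r/4}\le1/2$ and $r\ge\alpha n/2$. The last layer then has at least $r$ active blocks with probability at least $1/2$. So some block in it, which does not depend on the SCM, is active with probability at least $\alpha/4$. Let $Y$ follow the product of that block's output and a fresh fair root. By (4) and (3), $\underline{\mathrm{PN}}\ge\theta\alpha/4$. $\Box$

The degree of the program for PN in [9] is the number of exogenous variables left after deleting ancestors of certain variables that do not descend from $X$. Without confounders, this deletion spares the exogenous parent of every mediator. So, for $c=1$, $k\theta>1$ and small fixed $\varepsilon$, the least degree at which these programs establish $\mathrm{PN}\ge\varepsilon$ at distance at least $d$ is $\Theta(d\log d)$. This concerns the degree of those programs; it is not a lower bound on the running time of other algorithms.

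## 5 Conclusion

For binary quasi-Markovian models, we have located the noise level beyond which no valid lower bound computed from the graph and the input distribution can establish a remote cause. The threshold is exact without confounders, and is determined up to a factor depending only on $c$ with them. For fixed $c$ and large $k$, weak probabilities require a much stronger signal, by a factor exponential in $k$ when $c\ge2$. They therefore cannot replace counterfactual bounds in general.

Our constructions are extremal, and do not describe how typical microservice systems behave. The constants in $\theta^*(k,c)$ for $c\ge2$ remain open, as does the factor of two between Example 1 and Theorem 1. We also do not know whether the threshold with confounders is attained by models of size polynomial in the distance.
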